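\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Learning two-state hidden Markov models without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abraham, Gassiat and Naulet found the minimax rates for the parameters of a two-state multinomial hidden Markov model whose absolute spectral gap is bounded away from zero. We remove this assumption, with constants that do not depend on the alphabet, and we determine how the rates change as the gap closes. Let the transition probabilities be at least $\delta$, the second eigenvalue at least $\epsilon$ in modulus, and the emission distributions at least $\zeta$ apart. If the gap and the squared separation are at most $\gamma$, the parameters become learnable at sample size $\gamma^4/(\delta^2\epsilon^4\zeta^6)$, and our upper and lower bounds match up to constants. For persistent chains with better separated emissions a different law holds. With transition probabilities $p\le q$, the sample size needed at each individual parameter is $p^{-1}(q/p)^\beta$ up to logarithms, where $\beta\in(0,1]$ is given by an equation for a R\'enyi divergence. A single estimator attains the latter rate adaptively.
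\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

The emission distributions of a hidden Markov model (HMM) can be identified without structural assumptions because successive observations are dependent \cite{AMR,AGHKT}. Abraham, Gassiat and Naulet \cite{AGN} made this quantitative for two hidden states and an alphabet of size $K$. Suppose that the transition probabilities satisfy $p,q\ge\delta$ and $|1-p-q|\ge\epsilon$, and that the emission distributions are at Euclidean distance at least $\zeta$. Their main theorem gives the minimax rates
\begin{equation}\label{eq:AGN}
\frac{\delta\vee\epsilon\zeta}{\sqrt{n\delta^2\epsilon^4\zeta^6}}\quad\text{for the transitions},\qquad
\frac{\zeta}{\sqrt{n\delta^2\epsilon^4\zeta^6}}\quad\text{for the emissions}.
\end{equation}

That theorem assumes an absolute spectral gap, $1-|1-p-q|\ge L$, and its constants depend on $L$ and $K$. It therefore does not describe chains which remain in each state for a long time, although these are the natural models in segmentation problems. The concluding section of \cite{AGN} leaves this case open, and observes that following $L$ through the proofs gives upper and lower bounds that do not match.

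Persistence has two opposite effects. The sample contains fewer transitions, but each visit to a state provides more evidence about that state. This paper determines the balance between them.

\subsection{Contribution}

Theorem~\ref{thm:weak} gives the minimax rates, up to absolute constants, on a family of classes indexed by an upper bound $\gamma\in(0,2]$ on the gap and on the squared separation. The choice $\gamma=2$ imposes no restriction. It shows that the rates \eqref{eq:AGN} hold with no spectral gap assumption, with no dependence on $K$, and at every sample size and confidence level. For smaller $\gamma$, the sample size needed for learning is multiplied by $\gamma^4$.

Theorem~\ref{thm:strong} treats persistent chains whose squared separation is at least of the order of the gap. It gives the optimal relative error at each parameter, up to logarithms. The cost of a rare state is then no longer always quadratic, as the factor $\delta^2$ in \eqref{eq:AGN} would suggest. Its exponent varies continuously in $(1,2]$, and we identify it.

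The main tools are a global inversion inequality for block moments (Proposition~\ref{prop:inverse}), an inversion inequality for the Hellinger distance obtained by conditioning at a stopping time (Proposition~\ref{prop:hellinger}), and two bounds on the relative entropy between slowly mixing HMMs (Propositions~\ref{prop:KLweak} and~\ref{prop:KLstrong}).

\subsection{Related work}

The closest work is \cite{AGN}. We adapt its reparametrisation, its three moments, its use of the prediction filter to bound relative entropy, and its pairs of hypotheses. Its inversion inequalities are local, and its entropy bound requires $|1-p-q|$ to be small. The nonparametric sequel \cite{AGN2} keeps the spectral gap assumption. There the upper bounds deteriorate as the gap closes, and the lower bounds do not depend on it. Pham, Le, Rinaldo and Ho \cite{PLRH} study the effect of separation in Gaussian HMMs with more states, using independent trajectories of fixed length.

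Slow mixing has been studied in the symmetric Gaussian model, in which $p=q$ and the two emission means are opposite. Zhang and Weinberger \cite{ZW} showed that memory improves estimation of the mean, and we take from them the idea of averaging over blocks whose length is the inverse of the gap. Karagulyan and Ndaoud \cite{KN} sharpened their bounds, and Kaddouri and Ndaoud \cite{KaN} treat clustering. In that model the stationary law is known and neither state is rare. The rates below come from having to learn an unbalanced stationary law. Peres and Quas \cite{PQ} study the entropy rate under rare transitions, with the stationary law and emissions fixed.

The equation defining our exponent is of the kind that governs tails of random affine recursions \cite{Kesten} and the Derrida--Hilhorst singularity of random matrix products \cite{DH}. We use no results from that theory, and we are not aware of an earlier appearance of this exponent in minimax rates for HMMs. We also use several standard devices: exponential tilting up to a first passage time \cite{Siegmund}, majority aggregation of estimators \cite{NY,HS}, intersection of confidence sets \cite{Lepski,DLLO}, and maximum likelihood on a sieve \cite{WS}.

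\subsection{Organisation of the paper}

Section~\ref{sec:setting} defines the classes and losses, and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:param} introduces block parameters. The intermediate upper and lower bounds are in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Notation}

The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell^1$ norm. We write $\KL$ for relative entropy and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance. The positive constants $c,C$ may change from line to line. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute, except in statements about the class $\Theta^+(\kappa)$ below, where they may depend on $\kappa$. Quantities computed from a parameter $\theta'$ or $\tilde\theta$ carry the same accent. The sample space is finite, so estimators defined by arbitrary choices are measurable.

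\section{Setting}\label{sec:setting}

Let $X=(X_t)_{t\ge1}$ be a stationary Markov chain on $\{0,1\}$ which moves from $0$ to $1$ with probability $p>0$ and from $1$ to $0$ with probability $q>0$. Given $X$, the variables $Y_t\in\{1,\dots,K\}$ are independent with laws $f_{X_t}$, where $f_0\ne f_1$. We observe $Y_{1:n}=(Y_1,\dots,Y_n)$, whose law under $\theta=(p,q,f_0,f_1)$ is $P_\theta^{(n)}$. Put
\[
g=p+q,\qquad \lambda=1-g,\qquad \pi=p/g,\qquad \Delta=\|f_1-f_0\|.
\]
Thus $g$ is the spectral gap and $\pi=\PP_\theta(X_t=1)$. For $\delta,\epsilon\in(0,1)$, $\zeta>0$ and $\gamma\in(0,2]$, let
\[
\Theta=\{\theta: p,q\ge\delta,\ |\lambda|\ge\epsilon,\ \Delta\ge\zeta\},\qquad
\Theta_\gamma=\Theta\cap\{g\le\gamma,\ \Delta^2\le\gamma\}.
\]
We assume that $\Theta_\gamma$ is nonempty, so that $2\delta\le\gamma$ and $\zeta^2\le\gamma$. Since $g\le2$ and $\Delta^2\le2$ always hold, $\Theta_2=\Theta$. The class treated in \cite{AGN} is $\Theta\cap\{1-|\lambda|\ge L\}$.

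The ratio $\Delta^2/g$ measures the evidence gathered during one relaxation time of the chain. To study the regime where it is bounded below, fix $\kappa\in(0,1/K)$ and let
\[
\Theta^+=\Theta^+(\kappa)=\Big\{\theta: p\le q,\ g\le\tfrac12,\ \min_{j,k}f_j(k)\ge\kappa,\ \Delta^2\ge\kappa g\Big\}.
\]
The condition $p\le q$ only gives the label $1$ to the rarer state.

Exchanging the labels maps $\theta$ to $(q,p,f_1,f_0)$ and preserves the law of the data. As in \cite{AGN2}, we measure errors up to this exchange, in place of the labelling convention of \cite{AGN}. Write $\theta^\sigma$ for either labelling of $\theta$, and set
\[
d_Q(\theta',\theta)=|p'-p|\vee|q'-q|,\qquad d_F(\theta',\theta)=\|f_0'-f_0\|\vee\|f_1'-f_1\|.
\]
On $\Theta_\gamma$ we use the pseudometric $d$, and on $\Theta^+$ the relative loss $\ell$, where
\[
d(\theta',\theta)=\min_\sigma\Big\{\frac{d_Q(\theta'^\sigma,\theta)}{\delta\vee\epsilon\zeta\sqrt\gamma}\vee\frac{d_F(\theta'^\sigma,\theta)}{\zeta}\Big\},\qquad
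\ell(\theta',\theta)=\min_\sigma\Big\{\Big|\frac{p'^\sigma}{p}-1\Big|\vee\Big|\frac{q'^\sigma}{q}-1\Big|\vee\frac{d_F(\theta'^\sigma,\theta)}{\Delta}\Big\}.
\]

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:weak}
Let $N=n\delta^2\epsilon^4\zeta^6/\gamma^4$. There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.

(i) There is an estimator $\hat\theta$ such that, for all $1\le x\le\sqrt{cn\delta}$,
\[
\sup_{\theta\in\Theta_\gamma}\PP_\theta\Big(d(\hat\theta,\theta)>\frac{Cx}{\sqrt N}\Big)\le e^{-x^2}.
\]
For $\gamma=2$, that is, on the whole of $\Theta$, this holds for all $n\ge1$ and all $x\ge1$.

(ii) Suppose that $\delta\le\frac13(\gamma\wedge\frac12)$, $(1-\gamma)\wedge\frac12\le\epsilon\le\frac12$, $\zeta^2\le c\gamma$ and $N\ge1$. Then every estimator $\check\theta$ satisfies
\begin{gather*}
\sup_{\theta\in\Theta_\gamma}\PP_\theta\Big(\min_\sigma d_Q(\check\theta^\sigma,\theta)\ge\frac{c(\delta\vee\epsilon\zeta\sqrt\gamma)}{\sqrt N}\Big)\ge\frac14,\\
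\sup_{\theta\in\Theta_\gamma}\PP_\theta\Big(\min_\sigma d_F(\check\theta^\sigma,\theta)\ge\frac{c\zeta}{\sqrt N}\Big)\ge\frac14 .
\end{gather*}
\end{theorem}

The lower restriction on $\epsilon$ in (ii) is only a normalisation, because raising $\epsilon$ to $1-\gamma$ does not change $\Theta_\gamma$. At $\gamma=2$ we obtain \eqref{eq:AGN} on a class that includes both slowly mixing and periodic chains. For $\gamma\le1/2$ and $\epsilon=1/2$, the minimax rates for the transitions and the emissions are respectively
\[
\frac1{\sqrt n}\Big(\frac{\gamma^2}{\zeta^3}\vee\frac{\gamma^{5/2}}{\delta\zeta^2}\Big)\qquad\text{and}\qquad\frac{\gamma^2}{\sqrt n\,\delta\zeta^2}.
\]

\begin{corollary}\label{cor:complexity}
Let $n_0=\gamma^4/(\delta^2\epsilon^4\zeta^6)$, $0<r\le c$ and $0<\alpha\le1/e$. If $n\ge Cn_0r^{-2}\log(1/\alpha)$, then $\PP_\theta(d(\hat\theta,\theta)>r)\le\alpha$ on $\Theta_\gamma$. If $\delta,\epsilon,\zeta$ are as in Theorem~\ref{thm:weak}(ii) and $n\le cn_0r^{-2}$, then every estimator has $\PP_\theta(d(\check\theta,\theta)>r)\ge1/4$ for some $\theta\in\Theta_\gamma$.
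\end{corollary}

Thus persistence helps when the signal is weak. Even with the ratio $\delta/\gamma$ held fixed, $n_0$ decreases like $\gamma^2$, until it reaches the order $\gamma/\delta^2$ at $\gamma\asymp\zeta^2$. The next theorem describes what happens beyond that point. For $\theta\in\Theta^+$ define
\begin{equation}\label{eq:beta}
\beta=\max\Big\{s\in[0,1]:(1-q)^{1+s}\sum_{k}f_1(k)^{1+s}f_0(k)^{-s}\le1\Big\},\qquad I(\theta)=p\Big(\frac pq\Big)^{\beta},
\end{equation}
and put $\LL=\log(e/\pi)$. Note that $\beta>0$, that $\beta$ does not depend on $p$, and that $I(\theta)\asymp g\pi^{1+\beta}$.

\begin{theorem}\label{thm:strong}
There are constants $c,C>0$, depending only on $\kappa$, such that the following hold for $n\ge3$.

(i) There is an estimator $\hat\theta$, depending only on $n$, $K$ and $\kappa$, such that every $\theta\in\Theta^+$ with $nI(\theta)\ge C\log^4n$ satisfies
\[
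\PP_\theta\Big(\ell(\hat\theta,\theta)>\frac{C\log^2n}{\sqrt{nI(\theta)}}\Big)\le\frac1n .
\]

(ii) For every $\theta\in\Theta^+$ there is $\tilde\theta=(\tilde p,q,f_0,f_1)\in\Theta^+$ with $3p/4\le\tilde p<p$, and hence $I(\tilde\theta)\asymp I(\theta)$, such that every estimator $\check\theta$ satisfies
\[
\max_{\vartheta\in\{\theta,\tilde\theta\}}\PP_\vartheta\Big(\ell(\check\theta,\vartheta)\ge c\Big(1\wedge\frac1{\LL\sqrt{nI(\theta)}}\Big)\Big)\ge\frac14 .
\]
\end{theorem}

The sample contains about $np$ visits to the rare state, so $(p/q)^\beta$ is the price of not observing the chain. For fixed $q,f_0,f_1$ and $p\to0$, the sample size needed is $p^{-1-\beta}$ up to logarithms.

\begin{remark}
Let $\chi^2=\sum_k(f_1(k)-f_0(k))^2/f_0(k)$. By Taylor's formula the sum in \eqref{eq:beta} is $1+\frac12s(1+s)\chi^2(1+O(\Delta))$, uniformly in $s\in[0,1]$. Since $q\le\Delta^2/\kappa$, as $\Delta\to0$ we have
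\[
\beta=(1+O(\Delta))\min\{1,\,2q/\chi^2\}.
\]
There is thus a phase transition at $\chi^2\approx2q$. For binary emissions close to $(\frac12,\frac12)$ it occurs at $\Delta^2\approx q$.
\end{remark}

We briefly describe the proofs. For Theorem~\ref{thm:weak} we replace single observations by averages over blocks of length about $1/\gamma$. The errors in their empirical moments have two parts. The emission noise is conditionally independent, and does not suffer from slow mixing. The fluctuation of the hidden chain does suffer, but it is proportional to the moment being estimated. Our inversion inequality keeps these parts separate and does not amplify the second.

The intuition for Theorem~\ref{thm:strong} is that a visit to the rare state is noticed only if its likelihood ratio overcomes prior odds of about $1/\pi$. When $\beta<1$, a fraction of about $\pi^\beta$ of the visits do so. We stop the process when this happens. The observations that follow come from an HMM started far from equilibrium, and they determine $q,f_0,f_1$. The probability of stopping then determines $p$. For the lower bound we show that the prediction filter has second moment at most $\pi^{1+\beta}$, up to logarithms.

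\section{Change of parametrisation}\label{sec:param}

Put
\[
v=\pi(1-\pi),\qquad b=1-2\pi,\qquad u=(f_1-f_0)/\Delta,\qquad\psi=(1-\pi)f_0+\pi f_1 .
\]
For an integer $m\ge1$, call $\theta$ \emph{$m$-admissible} if $\lambda\ne0$, $m\Delta^2\le2$, and either $m=1$ or $mg\le1/2$. For such $\theta$ define
\[
\mu=\sqrt m\,\psi,\qquad D=\sqrt m\,\Delta,\qquad\Lambda=\lambda^m,\qquad A=vD^2,\qquad B=bD .
\]
Exchanging the labels changes the signs of $B$ and $u$ and fixes $\mu,D,\Lambda,A$. Direct substitution gives
\begin{equation}\label{eq:invert}
D^2=4A+B^2,\qquad \sqrt m f_1=\mu+\frac{B+D}2u,\qquad\sqrt m f_0=\mu+\frac{B-D}2u,\qquad\pi=\frac{2A}{D(B+D)} .
\end{equation}
Let $\omega=m^{-2}\sum_{s,t=1}^m\Lambda^{(t-s)/m}$ and $a=\omega\Lambda^2A$. If $m=1$ then $\omega=1$, and otherwise $\Lambda\in[1/2,1]$. In both cases $\omega\in[1/2,2]$, $\omega$ is a $4$-Lipschitz function of $\Lambda$, and $0<a\le1$.

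Let $Z_t\in\mathbb R^K$ be the indicator vector of $Y_t$, and define the block statistics
\[
W_i=m^{-1/2}\sum_{t=(i-1)m+1}^{im}Z_t,\qquad U_i=W_i-\mu .
\]

\begin{lemma}\label{lem:moments}
For $m$-admissible $\theta$ we have $\EE_\theta U_i=0$ and
\begin{gather*}
M_1:=\EE_\theta[U_1\otimes U_2]=\omega\Lambda A\,u^{\otimes2},\qquad M_2:=\EE_\theta[U_1\otimes U_3]=a\,u^{\otimes2},\\
M_3:=\EE_\theta[U_1\otimes U_2\otimes U_3]=aB\,u^{\otimes3}.
\end{gather*}
\end{lemma}

For $m=1$ these are the moments of \cite{AGN}. The next result inverts them in the presence of an absolute error $\eta$ and a relative error $\rho$, neither of which has to be small.

\begin{proposition}\label{prop:inverse}
Let $\theta,\theta'$ be $m$-admissible with $a\ge a'$, and put $\bar D=D\vee D'$. Suppose that, for some $\eta,\rho\ge0$,
\[
\|\mu-\mu'\|\le\eta+\rho,\qquad\max_{j=1,2}\|M_j-M_j'\|\le\eta+\rho a,\qquad\|M_3-M_3'\|\le\eta+\rho a\bar D .
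\]
Then, for a suitable labelling of $\theta'$,
\[
|\Lambda-\Lambda'|\lesssim\frac{\eta}{|\Lambda|A}+\rho,\qquad
\sqrt m\,d_F(\theta',\theta)\lesssim\frac{\eta}{\Lambda^2A}+\rho,\qquad
|\pi-\pi'|\lesssim\frac{\eta}{\Lambda^2D^3\wedge\Lambda'^2D'^3}+\rho .
\]
\end{proposition}

\section{Upper bounds}\label{sec:upper}

The errors of the empirical moments have exactly the form that Proposition~\ref{prop:inverse} allows.

\begin{lemma}\label{lem:empirical}
Let $m=1\vee\lfloor1/(2\gamma)\rfloor$ and $n\delta\ge3$. Every $\theta\in\Theta_\gamma$ is $m$-admissible. There are statistics $\hat\mu,\hat M_1,\hat M_2,\hat M_3$ such that, with $\eta=C/\sqrt{n\gamma}$ and $\rho=C/\sqrt{n\delta}$, under every $\theta\in\Theta_\gamma$ the inequalities
\begin{equation}\label{eq:accept}
\|\hat\mu-\mu\|\le\eta+\rho,\qquad\max_{j=1,2}\|\hat M_j-M_j\|\le\eta+\rho a,\qquad\|\hat M_3-M_3\|\le\eta+\rho aD
\end{equation}
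hold together with probability at least $0.99$.
\end{lemma}

On $\Theta^+$ we use an event which raises the probability of the rare state.

\begin{lemma}\label{lem:event}
For $\theta\in\Theta^+$ there are an integer $t_0\lesssim\LL/\Delta^2$, a stopping time $\tau\le t_0$ of the observations, and an event $E$ determined by $Y_{1:\tau}$, such that $z=\PP_\theta(X_{\tau+1}=1\mid E)-\pi$ satisfies
\[
z\sqrt{\PP_\theta(E)}\gtrsim\pi^{(1+\beta)/2}.
\]
Moreover, there is $\pi_0=\pi_0(\kappa)>0$ such that $z\gtrsim1$ whenever $\beta<1$ and $\pi\le\pi_0$.
\end{lemma}

Write $H_T(\theta,\theta')=H(P_\theta^{(T)},P_{\theta'}^{(T)})$. In the next result $g,\pi,\beta,\LL$ refer to $\theta$, and $\theta'$ is not assumed to have a comparable gap or separation.

\begin{proposition}\label{prop:hellinger}
Let $\theta,\theta'\in\Theta^+$ and $T\ge C\LL/g$, and put $\eta=\pi^{-(1+\beta)/2}H_T(\theta,\theta')$. If $\LL\eta\le c$, then $\ell(\theta',\theta)\le C\LL\eta$.
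\end{proposition}

\begin{lemma}\label{lem:sieve}
For $n\ge3$ there is an estimator $\hat\theta\in\Theta^+$, depending only on $n,K,\kappa$, with the following property. Under any $\theta\in\Theta^+$ with $p\ge1/n$, with probability at least $1-1/n$,
\[
H_T^2(\theta,\hat\theta)\le CT\,\frac{\log n}{n}\qquad\text{for all integers }T\in[4g^{-1}\log n,\ n/2].
\]
\end{lemma}

\section{Lower bounds}\label{sec:lower}

For Theorem~\ref{thm:weak} it is enough to use emissions supported on two letters, which we call $\pm1$. Given $\lambda\in(0,1)$ and $-1<x_0<0<x_1<1$, define the \emph{centred binary parameter} $(\lambda,x_0,x_1)$ by
\[
f_j(\pm1)=\frac{1\pm x_j}2,\qquad\pi=\frac{-x_0}{x_1-x_0},\qquad p=(1-\lambda)\pi,\qquad q=(1-\lambda)(1-\pi).
\]
Then $\EE_\theta Y_t=0$ and $\Delta=(x_1-x_0)/\sqrt2$. For such a parameter put $r=-\lambda x_0x_1$ and $s=\lambda(x_0+x_1)$.

\begin{proposition}\label{prop:KLweak}
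There is an absolute constant $c_0>0$ with the following property. If two centred binary parameters satisfy $\tilde r=r$, $g/2\le\tilde g\le g$, and $x_j^2,\tilde x_j^2\le c_0g$ for $j=0,1$, then
\[
\KL(P_\theta^{(n)},P_{\tilde\theta}^{(n)})\lesssim\frac{nr^2}{g^2}\Big(\frac{(\lambda-\tilde\lambda)^2}{g}+(s-\tilde s)^2\Big).
\]
\end{proposition}

\begin{proposition}\label{prop:KLstrong}
Let $\theta\in\Theta^+$, $0<h\le1/4$ and $\tilde\theta=((1-h)p,q,f_0,f_1)$. Then
\[
\KL(P_\theta^{(n)},P_{\tilde\theta}^{(n)})\lesssim h^2\big(1+\LL^2nI(\theta)\big).
\]
\end{proposition}

\section{Conclusions and future directions}\label{sec:conclusion}

The rates of \cite{AGN} do not require a spectral gap. As the gap closes, weakly separated emissions become easier to learn, at the rates in Theorem~\ref{thm:weak}. Once the squared separation is of the order of the gap, the difficulty is governed by the exponent $\beta$.

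Several questions remain. Theorem~\ref{thm:strong} has a logarithmic gap and assumes that the emission probabilities are bounded below. Its lower bound concerns the joint relative loss and comes from perturbing $p$, so other coordinates may admit faster rates. Nearly periodic chains are covered by Theorem~\ref{thm:weak}, but we have not determined their own minimax rates. Finally, the estimator of Theorem~\ref{thm:weak} uses the class parameters, as does that of \cite{AGN}, and we have not considered computational cost.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:moments} and Proposition~\ref{prop:inverse}}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $S_t=X_t-\pi$, and let $\bar S_i$ be the average of $S_t$ over the $i$th block. Then
\begin{equation}\label{eq:S}
\EE_\theta[S_{t+1}\mid X_{1:t}]=\lambda S_t,\qquad S_t^2=v+bS_t .
\end{equation}
Since $f_{X_t}=\psi+S_t\Delta u$ and $\|Z_t\|=1$, the $U_i$ are independent given $X$ and satisfy
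\begin{equation}\label{eq:U}
\EE_\theta[U_i\mid X]=D\bar S_iu,\qquad\EE_\theta[\|U_i\|^2\mid X]\le1+D^2\le3 .
\end{equation}
For $r<s<t$, \eqref{eq:S} gives $\EE_\theta[S_rS_t]=v\lambda^{t-r}$ and $\EE_\theta[S_rS_sS_t]=vb\lambda^{t-r}$. Averaging over the blocks proves the formulae.
\end{proof}

For real $r,r'$ and unit vectors $u,u'$ with $y=\langle u,u'\rangle\ge0$, we have
\begin{equation}\label{eq:rankone}
|r-r'|+|r|\,\|u-u'\|\le3\|ru^{\otimes2}-r'u'^{\otimes2}\|.
\end{equation}
Indeed, the squared norm on the right is $r^2+r'^2-2rr'y^2$. This is at least $(r-r')^2/2$, and it is also at least $r^2(1-y^4)\ge r^2\|u-u'\|^2/2$.

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Exchanging the labels in both parameters changes none of the claims, so assume $\pi\le1/2$. Label $\theta'$ so that $\langle u,u'\rangle\ge0$. Put
\[
r=\omega\Lambda A=a/\Lambda,\qquad t=\eta/a+\rho,\qquad s=\eta/a+\rho\bar D .
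\]
Then $t\bar D\le2s\le4t$. By \eqref{eq:rankone} applied to $M_1$ and $M_2$,
\[
|r-r'|+|a-a'|\lesssim ta,\qquad\|u-u'\|\lesssim t .
\]
Now use, in order, the identities
\begin{align*}
r(\Lambda-\Lambda')&=a-a'-\Lambda'(r-r'),\\
\omega\Lambda(A-A')&=r-r'+A'(\omega'\Lambda'-\omega\Lambda),\\
a(B-B')u^{\otimes3}&=M_3-M_3'+B'(a'u'^{\otimes3}-au^{\otimes3}).
\end{align*}
Since $|\omega\Lambda-\omega'\Lambda'|\lesssim|\Lambda-\Lambda'|$ and $|B'|\le\bar D$, they give
\[
|\Lambda-\Lambda'|\lesssim t|\Lambda|,\qquad|A-A'|\lesssim t(A+A'),\qquad|B-B'|\lesssim s+t\bar D\lesssim s .
\]
The first of these is the claimed bound for $\Lambda$. The second implies $|\sqrt A-\sqrt{A'}|\lesssim t\bar D\lesssim s$. As $D$ is the length of the vector $(2\sqrt A,B)$, we get $|D-D'|\lesssim s$. Then \eqref{eq:invert} yields
\[
\sqrt m\,d_F(\theta',\theta)\lesssim\eta+\rho+s+t\bar D\lesssim t,
\]
which is the second claim.

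For the third, let $c_1$ be a small absolute constant. Suppose first that $s\le c_1\bar D$. Then $D\asymp\bar D$, $t\le2s/\bar D$ and $B+D\ge D$. So each of the ratios $A'/A$, $D'/D$ and $(B'+D')/(B+D)$ is $1+O(s/\bar D)$. By \eqref{eq:invert} and $\pi\le2v$,
\[
|\pi-\pi'|\lesssim vs/\bar D\lesssim\eta/(\Lambda^2D^3)+\rho .
\]
Suppose instead that $s>c_1\bar D$. Relabelling $\theta'$ changes $\sqrt m\,d_F$ by at most $\bar D\lesssim t$, so we may relabel it to have $\pi'\le1/2$ without losing the second claim. If $\rho\ge c_1/2$, the third claim is trivial. Otherwise $a\bar D\le2\eta/c_1$, and therefore $aD\vee a'D'\lesssim\eta$. This gives $\pi\lesssim\eta/(\Lambda^2D^3)$ and $\pi'\lesssim\eta/(\Lambda'^2D'^3)$, which suffices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:empirical}}

We have $1/4\le m\gamma\le2$, and $m\gamma\le1/2$ if $m\ge2$. Admissibility follows. Moreover, on $\Theta_\gamma$,
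\begin{equation}\label{eq:class}
|\Lambda|\ge\frac\epsilon2,\qquad D\ge\frac{\zeta}{2\sqrt\gamma},\qquad gv=\frac{pq}{p+q}\ge\frac\delta2,\qquad v\ge\frac{\delta}{2\gamma}.
\end{equation}
Let $k=\lfloor n/(3m)\rfloor$, so that $k\ge1$ and $k\asymp n\gamma$. For nonempty $J\subset\{1,2,3\}$ put
\[
\bar U_J=\frac1k\sum_{i=0}^{k-1}\bigotimes_{j\in J}U_{3i+j},\qquad F_i=\prod_{j\in J}\bar S_{3i+j}.
\]
By \eqref{eq:U}, the conditional mean of $\bar U_J$ given $X$ is $(k^{-1}\sum_iF_i)(Du)^{\otimes|J|}$, and its mean squared distance from this conditional mean is at most $27/k$.

We have $\Var F_i\le\EE_\theta\bar S_1^2\le v$. The conditional mean of $F_i$, given the first hidden state in its window, is an affine function of that state. Hence \eqref{eq:S} gives $\Cov(F_0,F_i)=\Lambda^{3(i-1)}\Cov(F_0,F_1)$ for $i\ge1$. The partial sums of $\sum_{i\ge0}\Lambda^{3i}$ have modulus at most $2/(1-\Lambda^3)$, including when $\Lambda$ is negative. Also $1-\Lambda^3\ge\frac34(1-\Lambda)\gtrsim mg$ and $mg\le2$. It follows that $\Var(k^{-1}\sum_iF_i)\lesssim v/(ng)=:h^2$, where $h\le1$.

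By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:UJ}
\|\bar U_J-\EE_\theta\bar U_J\|\lesssim k^{-1/2}+hD^{|J|}\qquad\text{for all }J .
\end{equation}
Consider the $k$ triples $(W_{3i+1},W_{3i+2},W_{3i+3})$. Let $\hat\mu$ be the empirical mean of the first coordinate. Let $\hat M_1,\hat M_2,\hat M_3$ be the empirical versions of the moments, with each coordinate centred at its own empirical mean. Then
\[
\hat\mu-\mu=\bar U_1,\qquad\hat M_1=\bar U_{12}-\bar U_1\otimes\bar U_2,\qquad\hat M_2=\bar U_{13}-\bar U_1\otimes\bar U_3,
\]
\[
\|\hat M_3-\bar U_{123}\|\le\sum_{j=1}^3\|\bar U_j\|\,\|\bar U_{\{1,2,3\}\setminus\{j\}}\|+2\prod_{j=1}^3\|\bar U_j\| .
\]
On the event \eqref{eq:UJ} we have $\|\bar U_j\|\lesssim k^{-1/2}+hD$, and $\|\bar U_J\|\lesssim k^{-1/2}+D^2$ for $|J|=2$. So the error in each estimated tensor of order $i\in\{1,2,3\}$ is $O(k^{-1/2}+hD^i)$.

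By \eqref{eq:class}, $h\le v\sqrt{2/(n\delta)}$. If $|\Lambda|\ge1/2$, then $hD^2\lesssim a/\sqrt{n\delta}$. If $|\Lambda|<1/2$, then $m=1$ and $g\ge1/2$, so $h\lesssim k^{-1/2}$. In both cases \eqref{eq:accept} follows. \qed

\subsection{Proof of Lemma~\ref{lem:event}}

We write $PG$ for the integral of $G$ against a signed measure $P$. Recall that $H^2\le\|P-P'\|_1\le2H$ for probability measures at Hellinger distance $H$. By Cauchy--Schwarz, for vector-valued $G$,
\begin{equation}\label{eq:CS}
\|PG-P'G\|^2\le2H^2(P,P')\big(P\|G\|^2+P'\|G\|^2\big).
\end{equation}
Let $\nu=\PP_\theta(\cdot\mid X_1=1)-\PP_\theta(\cdot\mid X_1=0)$, and let $\nu^{(m)}$ be its marginal on $Y_{1:m}$. For $\theta\in\Theta^+$ put $m_\theta=1\vee\lfloor\kappa/(2\Delta^2)\rfloor$. Then $m_\theta g\le1/2$ and $\kappa/4\le m_\theta\Delta^2\le2$. We claim that
\begin{equation}\label{eq:nu}
\|\nu^{(m)}\|_1\lesssim\sqrt m\,\Delta\quad\text{for all }m,\qquad\qquad\|\nu^{(m_\theta)}\|_1\gtrsim1 .
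\end{equation}
Both conditional laws of $Y_{1:m}$ are mixtures of products of $f_0$ and $f_1$. Any two such products have squared Hellinger distance at most $m\Delta^2/(4\kappa)$, which proves the first bound. For the second, take $m=m_\theta$. By \eqref{eq:S} and \eqref{eq:U},
\begin{equation}\label{eq:nuU}
\nu U_1=\Big(\frac1m\sum_{t=0}^{m-1}\lambda^t\Big)Du .
\end{equation}
This has norm at least $D/2\gtrsim1$. By \eqref{eq:U} and \eqref{eq:CS}, the two conditional laws are at Hellinger distance $\gtrsim1$, and the claim follows.

\emph{The case $\beta<1$ and $\pi\le\pi_0$.} The constant $\pi_0$ is chosen below. Put $\xi=\log((1-q)f_1/f_0)$, so that $|\xi|\lesssim1$. Equality holds in \eqref{eq:beta} at $s=\beta$, so $f_*=e^{(1+\beta)\xi}f_0$ is a probability vector. Let $\PP_*$ make the observations i.i.d.\ with law $f_*$. Along the exponential family proportional to $f_0(f_1/f_0)^s$, the relative entropy with respect to $f_0$ increases for $s\ge0$, because its derivative is $s$ times a variance. With Pinsker's inequality this gives
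\[
(1+\beta)\EE_*\xi=\KL(f_*,f_0)\ge\KL(f_1,f_0)\ge\Delta^2/2 .
\]
Hence $\EE_*\xi\ge\Delta^2/4$ and $\EE_*e^\xi\ge1+\Delta^2/4$.

Let $\Sigma_t=\sum_{i\le t}\xi(Y_i)$ and $\tau_*=\min\{t:\Sigma_t\ge\LL\}$. Up to time $\tau_*$ we have $\Sigma_t\le\LL+C$. Optional stopping at $\tau_*\wedge t$, applied to the compensated versions of $\Sigma_t$ and $e^{\Sigma_t}$, gives as $t\to\infty$
\[
\frac{\Delta^2}4\EE_*\tau_*\le\LL+C,\qquad\frac{\Delta^2}4\EE_*\sum_{t<\tau_*}e^{\Sigma_t}\le e^{\LL+C}.
\]
Put $F=\sum_{t=1}^{\tau_*}e^{\Sigma_t-\Sigma_{\tau_*}}$, so that $\EE_*F\lesssim\Delta^{-2}$. By Markov's inequality, for a large constant $C_1$ and $t_0=\lceil C_1\LL/\Delta^2\rceil$, the event
\[
E=\{\tau_*\le t_0,\ F\le C_1/\Delta^2\}
\]
has $\PP_*(E)\ge1/2$. Set $\tau=\tau_*\wedge t_0$. On $E$ we have $e^{\Sigma_\tau}\asymp1/\pi$. Since $(1-q)f_1=e^{-\beta\xi}f_*$,
\[
\PP_\theta(E)\ge\PP_\theta(E,\ X_1=\dots=X_{\tau+1}=1)=\pi\,\EE_*[e^{-\beta\Sigma_\tau}\mathbf 1_E]\gtrsim\pi^{1+\beta}.
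\]
Let $w_t=\PP_\theta(X_t=1\mid Y_{1:t-1})$ and $R_t=w_t/(1-w_t)$. Bayes' formula gives
\begin{equation}\label{eq:odds}
R_1=\frac pq,\qquad R_{t+1}=\Phi\Big(R_t\frac{f_1(Y_t)}{f_0(Y_t)}\Big),\qquad\Phi(x)=\frac{p+(1-q)x}{1-p+qx}.
\end{equation}
Therefore $1/R_{t+1}\le e^{-\xi(Y_t)}/R_t+2q$. Iterating, and using $q\le\Delta^2/\kappa$, we find that on $E$
\[
1/R_{\tau+1}\le e^{-\Sigma_\tau}/\pi+2qF\lesssim1 .
\]
So $\PP_\theta(X_{\tau+1}=1\mid E)\ge c_1$ for some $c_1=c_1(\kappa)>0$. With $\pi_0=c_1/2$ we get $z\ge c_1/2$, and both claims follow.

\emph{The case $\beta=1$ or $\pi>\pi_0$.} Take $\tau=t_0=m=m_\theta$. The stationary chain is reversible, so by \eqref{eq:nu} some event $E$ determined by $Y_{1:m}$ satisfies $\PP_\theta(E\mid X_m=1)-\PP_\theta(E\mid X_m=0)\gtrsim1$. Then
\[
z\,\PP_\theta(E)=\Cov(\mathbf 1_E,X_{m+1})=\lambda v\big(\PP_\theta(E\mid X_m=1)-\PP_\theta(E\mid X_m=0)\big)\gtrsim\pi .
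\]
This suffices, since $\pi\gtrsim\pi^{(1+\beta)/2}$ in the present case. \qed

\subsection{Proof of Proposition~\ref{prop:hellinger}}

Write $H=H_T(\theta,\theta')$, so that $H\le\eta\le c$. Take $t_0,\tau,E,z$ from Lemma~\ref{lem:event} applied to $\theta$. Put $T_1=\lfloor1/g\rfloor$. For $C$ large we have $T\ge t_0+T_1$.

\emph{Step 1: conditioning.} The lemma gives $H/\sqrt{\PP_\theta(E)}\lesssim z\eta$. Since $|\sqrt{\PP_\theta(E)}-\sqrt{\PP_{\theta'}(E)}|\le H$,
\begin{equation}\label{eq:PE}
\PP_{\theta'}(E)/\PP_\theta(E)=1+O(\eta).
\end{equation}
For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Applied to the square roots of the two laws restricted to $E$, this shows that the conditional laws of $Y_{1:T}$ given $E$ are at Hellinger distance $O(z\eta)$.

Let $z'=\PP_{\theta'}(X_{\tau+1}=1\mid E)-\pi'$. By the Markov property, the conditional laws of $Y_{\tau+1:\tau+T_1}$ given $E$ are
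\[
P_\theta^{(T_1)}+z\nu^{(T_1)}\qquad\text{and}\qquad P_{\theta'}^{(T_1)}+z'\nu'^{(T_1)}.
\]
These are at Hellinger distance $O(z\eta)$, and so are $P_\theta^{(T_1)}$ and $P_{\theta'}^{(T_1)}$. Apply \eqref{eq:CS} to both pairs, subtract, and divide by $z$. With $\varrho=z'/z$ we obtain
\begin{equation}\label{eq:key}
\|\nu G-\varrho\,\nu'G\|\lesssim\eta
\end{equation}
for every function $G$ of $Y_{1:T_1}$ whose second moment is $O(1)$ under both parameters and both initial states. In particular, $\|\nu^{(m)}-\varrho\nu'^{(m)}\|_1\lesssim\eta$ for $m\le T_1$.

\emph{Step 2: a common block length.} Taking $m=m_\theta$ in the last bound and using \eqref{eq:nu} gives $|\varrho|\gtrsim1$. If $\Delta'\ge\Delta$, we may also take $m=m_{\theta'}\le m_\theta$, which gives
\[
1\lesssim|\varrho|\,\|\nu'^{(m_{\theta'})}\|_1\lesssim\sqrt{m_{\theta'}}\,\Delta+\eta\lesssim\Delta/\Delta'+\eta .
\]
So $\Delta'\lesssim\Delta$ in all cases. From now on let $m=m_\theta\wedge m_{\theta'}$. Both parameters are $m$-admissible, $\Lambda,\Lambda'\ge1/2$, $D\asymp1$ and $2m\le T_1$.

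\emph{Step 3: moments.} We keep $U_i=W_i-\mu$ under both parameters. By \eqref{eq:U} and \eqref{eq:CS}, $\|\mu-\mu'\|^2\lesssim H^2(1+\|\mu-\mu'\|^2)$, so $\|\mu-\mu'\|\lesssim H$. Hence $U_1$, its time shifts, and $U_1\otimes U_2$ have bounded second moments given $X$ under both parameters. Since $\EE_{\theta'}[U_1\otimes U_2]=M_1'+(\mu'-\mu)^{\otimes2}$, \eqref{eq:CS} also gives $\|M_1-M_1'\|\lesssim H$.

Shifting $U_1$ by $l$ time steps multiplies $\nu U_1$ by $\lambda^l$ and $\nu'U_1$ by $\lambda'^l$. Also $\|\nu U_1\|\asymp1$ by \eqref{eq:nuU}. Applying \eqref{eq:key} to $U_1$ and to its shift, we get $|\lambda^l-\lambda'^l|\lesssim\eta$ for $l\le1/(2g)$. For these $l$ we have $\lambda^l\ge1/2$. The choices $l=m$ and $l=\lfloor1/(2g)\rfloor$ therefore give
\begin{equation}\label{eq:gap}
|\Lambda-\Lambda'|\lesssim\eta,\qquad|g'/g-1|\lesssim\eta .
\end{equation}
Together with the bound on $M_1-M_1'$ and $A\asymp\pi$, this implies
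\begin{equation}\label{eq:Au}
\|Au^{\otimes2}-A'u'^{\otimes2}\|\lesssim H+\eta\pi .
\end{equation}

For $s<t$, \eqref{eq:S} gives $\nu(S_sS_t)=b\lambda^{t-1}=b\,\nu S_t$. Hence $\nu(U_1\otimes U_2)=Bu\otimes\nu U_2$. The same identity holds for $\theta'$ with the blocks centred at $\mu'$. Since $\|\varrho\nu'U_i\|\lesssim1$ for $i=1,2$ by \eqref{eq:key}, changing the centring gives
\[
\varrho\,\nu'(U_1\otimes U_2)=B'u'\otimes\varrho\,\nu'U_2+O(H).
\]
Now apply \eqref{eq:key} to $U_2$ and $U_1\otimes U_2$. As $\|\nu U_2\|\asymp1$, we obtain $\|Bu-B'u'\|\lesssim\eta$.

Since $D^2u^{\otimes2}=4Au^{\otimes2}+(Bu)^{\otimes2}$, it follows that $\|D^2u^{\otimes2}-D'^2u'^{\otimes2}\|\lesssim\eta$. Relabel $\theta'$ so that $\langle u,u'\rangle\ge0$; the inequality $p'\le q'$ is not used below. By \eqref{eq:rankone} and \eqref{eq:Au},
\[
|D-D'|+\|u-u'\|+|B-B'|\lesssim\eta,\qquad|A'/A-1|\lesssim\eta+H/\pi .
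\]
Recall that $B\ge0$, $p=g\pi$ and $q=g(B+D)/(2D)$. From \eqref{eq:invert} and \eqref{eq:gap} we conclude that
\begin{equation}\label{eq:almost}
d_F(\theta',\theta)\lesssim\eta\Delta,\qquad|q'/q-1|\lesssim\eta,\qquad|p'/p-1|\lesssim\eta+H/\pi .
\end{equation}
If $\beta=1$, $\pi>\pi_0$ or $H=0$, then $H/\pi\lesssim\eta$ and the proof is complete.

\emph{Step 4: the rate of entry into the rare state.} In the remaining case $z\gtrsim1$. Let $\theta^\circ=(p',q,f_0,f_1)$, and let $\theta_s$, $0\le s\le1$, be the line segment from $\theta'$ to $\theta^\circ$. Let $\Xi_s$ be the derivative in $s$ of the log-likelihood of $(X_{1:t_0},Y_{1:t_0})$.

Reveal the variables in the order $X_1,Y_1,X_2,Y_2,\dots$. Under $\theta_s$, this writes $\Xi_s$ as a sum of $2t_0$ martingale differences. By \eqref{eq:almost}, each is bounded by $C_2\eta$ for a constant $C_2$. A transition term has conditional variance $O(\eta^2q)$, and an emission term has conditional variance $O(\eta^2\Delta^2)$. Using $q\lesssim\Delta^2$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
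\[
\log\EE_{\theta_s}\exp\big(\pm\Xi_s/(C_2\eta)\big)\lesssim1+t_0\Delta^2\lesssim\LL .
\]
Put $\Gamma(s)=-\log\PP_{\theta_s}(E)$. Jensen's inequality, conditionally on $E$, gives
\[
\Big|\frac{d\Gamma}{ds}\Big|=\big|\EE_{\theta_s}[\Xi_s\mid E]\big|\lesssim\eta\big(\LL+\Gamma(s)\big).
\]
By Lemma~\ref{lem:event} and \eqref{eq:PE}, $\Gamma(0)\lesssim\LL$. Gr\"onwall's inequality then gives $|\Gamma(1)-\Gamma(0)|\lesssim\LL\eta$. With \eqref{eq:PE}, this shows that
\begin{equation}\label{eq:ratio}
\PP_{\theta^\circ}(E)/\PP_\theta(E)=1+O(\LL\eta).
\end{equation}

Write $p'=(1+y)p$. In the path $X_{1:t_0+1}$, let $J$ be the number of runs of ones and $n_{00}$ the number of transitions from $0$ to $0$. The likelihood ratio of this path, under $\theta^\circ$ against $\theta$, is
\[
(1+y)^J\cdot\frac{p+q}{p'+q}\Big(\frac{1-p'}{1-p}\Big)^{n_{00}}.
\]
The logarithm of the product of the last two factors is $O(|y|(\pi+pt_0))=O(|y|\pi\LL)$. This is $O(\LL\eta)$, because $|y|\pi\lesssim\eta$ by \eqref{eq:almost}. The two parameters have the same emissions, so \eqref{eq:ratio} gives
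\[
\EE_\theta[(1+y)^J\mid E]=1+O(\LL\eta).
\]
The variable $(1+y)^J-1$ vanishes when $J=0$. When $J\ge1$ it has the sign of $y$ and modulus at least $|y|$. Since $\PP_\theta(J\ge1\mid E)\ge z\gtrsim1$, we conclude that $|y|\lesssim\LL\eta$. With \eqref{eq:almost}, this proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:sieve}}

Let $\mathcal N$ be a maximal $n^{-2}$-separated subset of $\Theta^+\cap\{p\ge1/n\}$ in the supremum norm. Since $K\le1/\kappa$, we have $\log|\mathcal N|\lesssim\log n$. Let $\theta^\dagger$ be the point of $\mathcal N$ nearest to $\theta$. Its initial, transition and emission probabilities are within factors $e^{\pm C/n}$ of those of $\theta$. Hence $P_{\theta^\dagger}^{(T)}\ge e^{-CT/n}P_\theta^{(T)}$ pointwise.

For each integer $T\le n/2$, take $k=\lfloor n/(2T)\rfloor$ blocks of $T$ observations, separated by gaps of length $T$. Let $\hat\theta_T$ maximise the product of the $k$ block likelihoods over $\mathcal N$. If $\hat\theta_T=\theta'$, this product at $\theta'$ is at least $e^{-C}$ times its value at $\theta$. For independent blocks, Markov's inequality applied to the square root of the ratio bounds the probability of this event by $C\exp(-kH_T^2(\theta,\theta')/2)$.

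If $T\ge2g^{-1}\log n$, then $\lambda^T/\pi\le1/n$. So the law of each block, given the earlier ones, is at most $(1+1/n)P_\theta^{(T)}$, and their joint law is at most $e$ times the product law. A union bound over $\theta'$ and $T$ now shows that, with probability at least $1-1/n$,
\begin{equation}\label{eq:conf}
H_T^2(\theta,\hat\theta_T)\le C_3T\,\frac{\log n}n\qquad\text{for all integers }T\in[2g^{-1}\log n,\ n/2],
\end{equation}
where $C_3$ depends only on $\kappa$.

Let $\mathcal C$ be the set of parameters in $\Theta^+$ that satisfy \eqref{eq:conf}, each with its own gap. It is nonempty, since the condition is vacuous for very small gaps. Choose $\hat\theta\in\mathcal C$ whose gap is at least half the supremum of the gaps in $\mathcal C$. If $\theta\in\mathcal C$, then $\hat g\ge g/2$. So for $T\in[4g^{-1}\log n,n/2]$, both $\theta$ and $\hat\theta$ satisfy the inequality in \eqref{eq:conf}. The triangle inequality finishes the proof. \qed

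\subsection{Proof of Proposition~\ref{prop:KLweak}}

Let $V_t=\EE_\theta[x_{X_t}\mid Y_{1:t-1}]\in[x_0,x_1]$, so that $V_1=0$. Given the past observations, $Y_t$ has mean $V_t$ and variance $1-V_t^2$, and its covariance with $x_{X_t}$ is $(x_1-V_t)(V_t-x_0)$. Regression on a binary variable is linear, and $x_{X_t}$ is a multiple of $S_t$. Therefore
\[
V_{t+1}=\lambda V_t+k(V_t)(Y_t-V_t),\qquad k(V)=\lambda\frac{(x_1-V)(V-x_0)}{1-V^2}=\frac{r+sV-\lambda V^2}{1-V^2}.
\]
The same recursion holds for $\tilde V_t$, computed from the same observations under $\tilde\theta$. We have $0\le\tilde k(\tilde V_t)\le\tilde\lambda$. Take $c_0\le1/4$. On the interval $|V|\le\sqrt{c_0g}$, the functions $k$ and $\tilde k$ are $C\sqrt{c_0g}$-Lipschitz, and
\[
|k(V)-\tilde k(V)|\le2|V|\big(|s-\tilde s|+|\lambda-\tilde\lambda|\big).
\]

All expectations below are under $\theta$. Since $k(0)=r$,
\[
\EE V_{t+1}^2\le\lambda^2\EE V_t^2+\EE k(V_t)^2\le(1-g+Cc_0g)\EE V_t^2+2r^2 .
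\]
For $c_0$ small this gives $\EE V_t^2\le4r^2/g$. The difference $G_t=V_t-\tilde V_t$ satisfies $G_1=0$ and
\[
G_{t+1}=\big(\tilde\lambda-\tilde k(\tilde V_t)\big)G_t+(\lambda-\tilde\lambda)V_t+\big(k(V_t)-\tilde k(\tilde V_t)\big)(Y_t-V_t).
\]
The last term has conditional mean zero. By convexity, the square of the sum of the first two terms is at most $\tilde\lambda G_t^2+(\lambda-\tilde\lambda)^2V_t^2/\tilde g$. Hence
\[
\EE G_{t+1}^2\le\Big(1-\frac g2+Cc_0g\Big)\EE G_t^2+\frac{Cr^2}{g}\Big(\frac{(\lambda-\tilde\lambda)^2}g+(s-\tilde s)^2\Big).
\]
For $c_0$ small, $\sup_t\EE G_t^2$ is therefore at most $4/g$ times the last term. Finally, use the chain rule and bound each conditional relative entropy by the chi-square divergence. This gives
\[
\KL(P_\theta^{(n)},P_{\tilde\theta}^{(n)})\le\sum_{t=1}^n\EE\frac{G_t^2}{1-\tilde V_t^2}\le2n\sup_t\EE G_t^2,
\]
as required. \qed

\subsection{Proof of Proposition~\ref{prop:KLstrong}}

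Let $w_t,R_t,\Phi$ be as in \eqref{eq:odds}, and let $\tilde w_t,\tilde R_t,\tilde\Phi$ be their analogues for $\tilde\theta$. Expectations are under $\theta$.

\emph{Step 1: comparison of the filters.} We claim that $(1-2h)R_t\le\tilde R_t\le R_t$ for every sequence of observations. This holds for $t=1$. Both maps are increasing and $\tilde\Phi\le\Phi$, so the upper bound propagates. For the lower bound, $(1-h)/(1-2h)\ge1+h$ gives
\[
\frac{\tilde\Phi((1-2h)x)}{1-2h}\ge\frac{p+(1-q)x+hp}{1-p+qx+h(p-2qx)}\ge\Phi(x).
\]
The last inequality holds for $x\ge1/2$ because $p\le2qx$. For $x<1/2$ it holds because $\Phi(x)\le\Phi(1)\le1$, so that adding $hp$ to numerator and denominator does not decrease the fraction. This proves the claim.

It follows that $|w_t-\tilde w_t|\le4hw_t(1-w_t)$. The predictive law of $Y_t$ is $\bar f_t=(1-w_t)f_0+w_tf_1$. The chain rule and the chi-square bound give
\begin{equation}\label{eq:KLw}
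\KL(P_\theta^{(n)},P_{\tilde\theta}^{(n)})\le\frac{16h^2}{\kappa}\,\Delta^2\sum_{t=1}^n\EE[w_t^2(1-w_t)^2].
\end{equation}

\emph{Step 2: a variance identity.} We have $w_{t+1}=p+\lambda w_t^+$, where $w_t^+=w_tf_1(Y_t)/\bar f_t(Y_t)$. Given $Y_{1:t-1}$, the variable $w_t^+$ has mean $w_t$ and variance
\[
w_t^2(1-w_t)^2\sum_k\frac{(f_1(k)-f_0(k))^2}{\bar f_t(k)}\ge\Delta^2w_t^2(1-w_t)^2 .
\]
Thus $\lambda^2\Delta^2\EE[w_t^2(1-w_t)^2]\le\Var w_{t+1}-\lambda^2\Var w_t$. Summing over $t$ and using $\lambda\ge1/2$,
\begin{equation}\label{eq:telescope}
\Delta^2\sum_{t=1}^n\EE[w_t^2(1-w_t)^2]\le4(1+2ng)\sup_t\EE w_t^2 .
\end{equation}

\emph{Step 3: moments of the filter.} For $\alpha\in[1,2]$ let $\mathsf M(\alpha)=\sum_kf_1(k)^\alpha f_0(k)^{1-\alpha}\ge1$. By convexity of $x\mapsto x^{1-\alpha}$,
\[
\EE[(w_t^+)^\alpha\mid Y_{1:t-1}]=w_t^\alpha\sum_kf_1(k)^\alpha\bar f_t(k)^{1-\alpha}\le w_t^\alpha\big((1-w_t)\mathsf M(\alpha)+w_t\big)\le\mathsf M(\alpha)w_t^\alpha .
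\]
The function $\varphi(\alpha)=\log((1-q)^\alpha\mathsf M(\alpha))$ is convex, with $\varphi(1)\le-q$ and $\varphi(1+\beta)\le0$. For $\alpha=1+\beta-\beta/\LL$ we therefore have $\varphi(\alpha)\le-q/\LL$. Since $\lambda\le1-q$, Minkowski's inequality gives
\[
(\EE w_{t+1}^\alpha)^{1/\alpha}\le p+e^{-q/(2\LL)}(\EE w_t^\alpha)^{1/\alpha}.
\]
As $w_1=\pi$ and $p/q\le2\pi$, it follows that $(\EE w_t^\alpha)^{1/\alpha}\lesssim\pi\LL$ for all $t$. Using $\pi^{-\beta/\LL}\le e$, we obtain
\[
\EE w_t^2\le\EE w_t^\alpha\lesssim\LL^2\pi^{1+\beta}.
\]
Insert this in \eqref{eq:telescope} and \eqref{eq:KLw}. The result follows because $\LL^2\pi\lesssim1$ and $g\pi^{1+\beta}\asymp I(\theta)$. \qed

\subsection{Proofs for Section~\ref{sec:main}}

Both lower bounds use Le Cam's two-point argument \cite{Tsybakov} in the following form. If $\KL(P,\tilde P)\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. So for disjoint events $\mathcal A,\tilde{\mathcal A}$, one of $P(\mathcal A)$ and $\tilde P(\tilde{\mathcal A})$ is at most $3/4$.

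\begin{proof}[Proof of Theorem~\ref{thm:weak}(i)]
Suppose first that $n\delta\ge3$. Let $\theta'$ be any element of $\Theta_\gamma$ that satisfies \eqref{eq:accept}, or an arbitrary element if none does. With probability at least $0.99$, both $\theta$ and $\theta'$ satisfy \eqref{eq:accept}. Proposition~\ref{prop:inverse} then applies to them, in one order or the other, with $2\eta$ and $2\rho$. Since $\zeta^2\le\gamma$ and $\delta\le\gamma$,
\[
\rho\lesssim\frac{\gamma^{3/2}}{\sqrt n\,\delta\epsilon\zeta^2}=\frac{\epsilon\zeta}{\sqrt{\gamma N}} .
\]
Using \eqref{eq:class} and $m\asymp1/\gamma$, we obtain, after relabelling,
\[
|\Lambda-\Lambda'|\lesssim\frac{\epsilon\zeta}{\sqrt{\gamma N}},\qquad d_F(\theta',\theta)\lesssim\frac\zeta{\sqrt N},\qquad|\pi-\pi'|\lesssim\frac{\delta}{\gamma\sqrt N}+\frac{\epsilon\zeta}{\sqrt{\gamma N}} .
\]
Admissibility gives $|g-g'|\le2|\Lambda-\Lambda'|/m$, and $d_Q(\theta',\theta)\le|g-g'|+\gamma|\pi-\pi'|$. Hence
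\begin{equation}\label{eq:constprob}
\PP_\theta\big(d(\theta',\theta)>C/\sqrt N\big)\le0.01 .
\end{equation}

We now raise the confidence level. For $1\le J\le J_0:=\lfloor n\delta/8\rfloor$, cut the sample into $2J$ segments of length $l=\lfloor n/(2J)\rfloor$, so that $l\delta\ge3$. Compute the preceding estimator on every second segment. By \eqref{eq:constprob}, on a stationary segment its error exceeds $r_J=C\sqrt{J/N}$ with probability at most $0.01$. Call this a failure.

Condition on all variables up to the end of one used segment, and consider the first hidden state of the next. If $\lambda>0$, its law is within $\lambda^l\le e^{-6}$ of the stationary law in total variation. If $\lambda<0$, then $p,q\ge|\lambda|$, so both stationary probabilities are at least $|\lambda|/2$, and its law is at most three times the stationary law. In either case the conditional probability of failure is at most $0.03$. So at least half of the $J$ estimators fail with probability at most $2^J(0.03)^{J/2}\le e^{-J}$.

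Let $\mathcal C_J$ be the set of parameters in $\Theta_\gamma$ within distance $r_J$ of more than half of these $J$ estimators. It has diameter at most $2r_J$, and it contains $\theta$ with probability at least $1-e^{-J}$. Choose $\hat\theta$ in $\bigcap_{J\le J'\le J_0}\mathcal C_{J'}$ for the smallest $J\le J_0$ for which this set is nonempty, and arbitrarily if there is no such $J$. Given $1\le x^2\le cn\delta$, the integer $J=\lceil x^2\rceil+1$ is at most $J_0$. With probability at least $1-\sum_{J'\ge J}e^{-J'}\ge1-e^{-x^2}$, the parameter $\theta$ lies in every $\mathcal C_{J'}$ with $J'\ge J$. Then $\hat\theta\in\mathcal C_J$, and $d(\hat\theta,\theta)\le2r_J\lesssim x/\sqrt N$.

Finally, let $\gamma=2$ and $x^2>cn\delta$. Then $d\le2/(\epsilon\zeta)$ always, while $x/\sqrt N\gtrsim1/(\epsilon\zeta)$. So the bound holds surely for $C$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(ii)]
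Let $\lambda=\epsilon\vee(1-\gamma)$ and $g=1-\lambda$. The assumptions give $\epsilon\le\lambda\le2\epsilon$, $\gamma/4\le g\le\gamma$ and $\delta\le g/3$. Let $\theta$ be the centred binary parameter with
\[
\pi=\frac{5\delta}{4g}\le\frac5{12},\qquad x_0=-2\zeta\pi,\qquad x_1=2\zeta(1-\pi).
\]
Then $p=5\delta/4$, $q\ge7\delta/4$, $\Delta=\sqrt2\zeta$ and $r\lesssim\delta\epsilon\zeta^2/\gamma$. Put $h=c_1/\sqrt N$ for a small absolute constant $c_1$, and consider two alternatives:
\begin{align*}
\text{(a)}\quad&\tilde\lambda=\lambda,\qquad\tilde x_0=x_0/(1+h),\qquad\tilde x_1=(1+h)x_1;\\
\text{(b)}\quad&\tilde\lambda=\lambda+h\epsilon\zeta\sqrt\gamma,\qquad\tilde x_j=x_j(\lambda/\tilde\lambda)^{1/2}\quad(j=0,1).
\end{align*}
In both cases $\tilde r=r$ and $\tilde\lambda\ge\lambda$, and each of $p,q,x_0,x_1$ changes by a factor $1+O(h)$. So for $c$ and $c_1$ small, all three parameters lie in $\Theta_\gamma$ and Proposition~\ref{prop:KLweak} applies. In both cases $|s-\tilde s|+|\lambda-\tilde\lambda|/\sqrt g\lesssim h\epsilon\zeta$. Hence
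\[
\KL(P_\theta^{(n)},P_{\tilde\theta}^{(n)})\lesssim n\,\frac{\delta^2\epsilon^2\zeta^4}{\gamma^4}\,h^2\epsilon^2\zeta^2=c_1^2,
\]
and the divergence is at most $1/2$ for $c_1$ small.

Alternative (a) divides $p/q$ by $(1+h)^2$ and fixes $p+q$. It therefore changes $p\wedge q$ by $\gtrsim h\delta$. It also changes $f_0(+1)\vee f_1(+1)$ by $hx_1/2\gtrsim h\zeta$. Alternative (b) changes $p+q$ by $h\epsilon\zeta\sqrt\gamma$. These three functionals do not depend on the labelling, and each is $2$-Lipschitz for the relevant distance, $d_Q$ or $d_F$. The two-point argument proves both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
For the first claim take $x^2=\log(1/\alpha)$ in Theorem~\ref{thm:weak}(i). This is allowed for $C$ large because $N=n/n_0\le n\delta$. For the second, regard $\check\theta$ as an estimator based on $n\vee\lceil n_0\rceil$ observations. At that sample size $1\le N\le2\vee cr^{-2}$, and Theorem~\ref{thm:weak}(ii) gives the claim once the constant $c$ of the corollary is small enough.
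\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
(i) Use the estimator of Lemma~\ref{lem:sieve}. Since $I(\theta)\le p\le g$, the assumption implies $p\ge1/n$, $\LL\lesssim\log n$ and $ng\ge C\log^4n$. So we can choose $T\asymp g^{-1}\log n$ satisfying the conditions of both Lemma~\ref{lem:sieve} and Proposition~\ref{prop:hellinger}. With probability at least $1-1/n$,
\[
\LL\,\pi^{-(1+\beta)/2}H_T(\theta,\hat\theta)\lesssim\frac{\LL\log n}{\sqrt{ng\pi^{1+\beta}}}\lesssim\frac{\log^2n}{\sqrt{nI(\theta)}} .
\]
For $C$ large this is small enough for Proposition~\ref{prop:hellinger} to apply, which proves the bound.

(ii) Take $h=c_1\big(1\wedge(\LL\sqrt{nI(\theta)})^{-1}\big)$ in Proposition~\ref{prop:KLstrong}. For $c_1\le1/4$ small enough, the divergence is at most $1/2$. Decreasing $p$ preserves membership of $\Theta^+$. If $\ell(\check\theta,\theta)<h/4$, then $\check p\wedge\check q>(1-h/4)p$. If $\ell(\check\theta,\tilde\theta)<h/4$, then $\check p\wedge\check q<(1+h/4)(1-h)p$. These two events are disjoint, and the two-point argument completes the proof.
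\end{proof}

\end{document}
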